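# Learning from Conditional Averages: Characterization and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (2026) characterized when the average label over each neighborhood of a graph can be PAC learned from individual labels. They asked what happens when the training labels are themselves averages over a second graph, as in learning from label proportions. We show that learnability then becomes algorithmically undecidable. This holds for just two concepts, an eventually periodic bit sequence and its complement, observed through moving averages over bounded, eventually periodic windows. The sample complexity of the learnable instances has no computable bound, and no finite list of VC-like parameters definable in monadic second-order logic characterizes learnability. We also give a characterization of a different kind. For learners that tolerate small errors in empirically averaged labels, one additional scale-sensitive parameter determines learnability for every pair of graphs and every class. The resulting sample complexity does not depend on the input graph and is optimal in the worst case up to logarithmic factors.

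**Keywords:** PAC learning, label proportions, graphs, undecidability

## 1 Introduction

We study learning when both the observed labels and the labels to be predicted are averages over neighborhoods. Fix a domain $\mathcal X$, a class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, and two directed graphs on $\mathcal X$: an *input graph* $H$ and a *target graph* $G$. For a distribution $\mathcal D$ and a concept $c$, write

$$G_{\mathcal D}c(x)=\mathbb E_{x'\sim\mathcal D}\bigl[c(x')\mid x'\in N_G[x]\bigr],$$

where $N_G[x]$ consists of $x$ and its out-neighbors. The learner sees an i.i.d. sample $S$ from an unknown $\mathcal D$, with each point labeled by the average of an unknown $c\in\mathcal C$ over its $H$-neighborhood. This average is taken either under $\mathcal D$ (*population labels*) or within $S$ (*empirical labels*). The goal is to predict $G_{\mathcal D}c$.

Bressan et al. (2026) solved the case where $H$ has no edges. There, learning is possible exactly when two combinatorial parameters, $\alpha_1(G,\mathcal C)$ and $\alpha_2(G,\mathcal C)$, are finite. They proposed the general problem, with both kinds of labels, as a direction for research. It models data released only in aggregate, such as vote shares by district. When $G$ has no edges, it is a form of learning from label proportions in which the bags depend on the features and may overlap.

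### 1.1 Main results

Our main result is that learnability of $(H,G,\mathcal C)$ is undecidable (Theorem 5). For population labels, this holds on the following instances:

- the domain is $\mathbb N$ and $G$ has no edges;
- the class is $\{c,1-c\}$ for an eventually periodic $c$;
- the $H$-neighborhoods are bounded windows that eventually repeat periodically.

A single individual label would identify the concept. Moreover, the monadic second-order theory of these instances is decidable, so parameters such as $\alpha_1$, $\alpha_2$ and the VC dimension can be computed on them. No finite list of such parameters can therefore characterize learnability (Corollary 6).

We complement this with a characterization for *robust* learners, which tolerate a small mean squared error in the labels (Theorem 4). Let $\beta(\varepsilon)$ be the infimum squared distance between the $H$-averages of two concepts whose $G$-averages are at squared distance above $\varepsilon$. For every triple, robust learning from empirical labels is possible if and only if $\alpha_1+\alpha_2<\infty$ and $\beta(\varepsilon)>0$ for all $\varepsilon$. The same holds for population labels when $\alpha_2(H,\mathcal C)<\infty$. With empirical labels, the sample complexity is

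$$\widetilde O\Bigl(\frac{\alpha_1+1}{\varepsilon}+\frac{\alpha_2}{\varepsilon^2}\Bigr).$$

The input graph affects only the precision required of the labels. Both terms are needed in the worst case, so averaging the inputs can raise the dependence on accuracy from $1/\varepsilon$ to $1/\varepsilon^2$.

### 1.2 Further related work

Sample complexity bounds for learning from label proportions usually assume that bags are drawn independently, or are formed by grouping examples at random (Yu et al., 2014; Busa-Fekete et al., 2023). Here the bags are fixed by a graph and the distribution is arbitrary.

The closest impossibility result is due to Fish and Reyzin (2020). Building on Ben-David et al. (2019), they show that properly learning a single label proportion with finite subsets of $[0,1]$ is independent of ZFC. That argument rests on the cardinality of the continuum, and their task is easy for improper learners. Caro (2021) and Sterkenburg (2022) prove that PAC learnability is undecidable when the class is specified by a program. In that setting the VC dimension still characterizes learnability, although it cannot be computed. Our instances are countable, have two concepts, allow arbitrary learners, and have computable dimensions.

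Several of our tools come from elsewhere. The parameter $\beta$ is an inverse modulus of continuity, in the spirit of Donoho and Liu (1991). Our learner builds a list of candidates from unlabeled data, following Hopkins et al. (2022). The reduction starts from the classical encoding of Post's correspondence problem by probabilistic automata (Turakainen, 1969; Paz, 1971; see also Madani et al., 1999; Rote, 2025). The new steps are to simulate an automaton by unweighted averages under an arbitrary distribution, and to obtain a learner when the correspondence problem has no solution.

## 2 Learning from average labels

We identify a finite multiset $S$ with its uniform distribution and write $\|f\|_{\mathcal D}^2=\mathbb E_{x\sim\mathcal D}[f(x)^2]$. The population label of $x\in S$ is $H_{\mathcal D}c(x)$, and its empirical label is $H_Sc(x)$. An average over a neighborhood of mass zero is defined to be $c(x)$. We assume that all sets and functions that arise are measurable. All our lower bounds use discrete distributions.

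**Definition 1 (Learner).** An *$(H,G,\mathcal C)$-learner* is a possibly randomized rule with a function $m(\varepsilon,\delta)$ such that the following holds for all $\mathcal D$, $c\in\mathcal C$, $\varepsilon,\delta\in(0,1)$ and $m\ge m(\varepsilon,\delta)$. Given $\varepsilon$, $\delta$ and a labeled sample $S\sim\mathcal D^m$, with probability at least $1-\delta$ it returns $h:\mathcal X\to[0,1]$ with

$$L(h)=\|h-G_{\mathcal D}c\|_{\mathcal D}^2\le\varepsilon .$$

The learner is *robust* if it has a tolerance $\eta(\varepsilon,\delta)>0$ in the following sense. The guarantee persists when an adversary, knowing $\mathcal D$, $c$ and $S$, replaces the labels by numbers in $[0,1]$ at mean squared distance at most $\eta$ from them.

This gives four models: population or empirical labels, each with exact or robust learning.

Let $B_c$ be the set of points with an out-neighbor in $G$ of opposite $c$-label. A set is *independent* if it spans no edge in either direction. Following Bressan et al. (2026), $\alpha_1=\alpha_1(G,\mathcal C)$ is the supremum size of an independent set shattered by $\mathcal C$. Likewise, $\alpha_2=\alpha_2(G,\mathcal C)$ is the supremum size of an independent subset of $B_c$, over $c\in\mathcal C$.

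**Definition 2 (Parameter $\beta$).** With $S$ ranging over nonempty finite multisets and $c,c'$ over $\mathcal C$, let

$$\beta(\varepsilon)=\inf\bigl\{\|H_Sc-H_Sc'\|_S^2:\ \|G_Sc-G_Sc'\|_S^2>\varepsilon\bigr\}.$$

The infimum of the empty set is taken to be $1$.

**Definition 3 (Moving-average and regular instances).** Let $\mathcal X=\mathbb N$, let $G$ be edgeless, and let $\mathcal C=\{c,1-c\}$. The triple is a *moving-average instance* if, for some $k$, we have $N_H[x]\subseteq[x-k,x+k]$ for all $x$, and

$$N_H[x+k]=N_H[x]+k,\qquad c(x+k)=c(x)\qquad\text{for all }x\ge k .$$

It is described by $k$ and the neighborhoods and labels of the first $2k$ points. More generally, the triple is a *regular instance* if $H$ and $c$ are given by monadic second-order (MSO) formulas over $(\mathbb N,<)$.

**Theorem 4 (Characterization).** For every $(H,G,\mathcal C)$, a robust learner from empirical labels exists if and only if

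$$\alpha_1(G,\mathcal C)+\alpha_2(G,\mathcal C)<\infty\qquad\text{and}\qquad\beta(\varepsilon)>0\ \text{ for all }\varepsilon>0 .$$

For robust learning from population labels, these conditions are always necessary, and they are sufficient if $\alpha_2(H,\mathcal C)<\infty$.

**Theorem 5 (Undecidability).**

(a) No algorithm decides whether a given moving-average instance is learnable from exact population labels. The same holds for robust learning from either kind of labels.

(b) No computable function of the description bounds the optimal $m(1/5,1/3)$ for all moving-average instances that are learnable from exact population labels.

(c) No algorithm decides whether a given regular instance is learnable from exact empirical labels.

Call a parameter *definable* if it has the form $\sup\{|I|: I\subseteq\mathcal X\text{ finite},\ \phi(I)\}$. Here $\phi$ is a fixed formula that may quantify over points and sets of points, and may use the two edge relations and the predicate "$J\in\mathcal C$". Examples are $\alpha_1$, $\alpha_2$, the VC dimensions of the class and of either neighborhood system, the maximum degree, and the size of the longest induced path.

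**Corollary 6.** In none of the four models is learnability equivalent to a finite Boolean combination of statements "$\pi<\infty$" and "$\pi\le k$" about definable parameters $\pi$.

## 3 Examples and special cases

We will use the light-neighborhood lemma of Bressan et al. (2026). The form below follows from theirs by conditioning on $B$.

**Lemma 7 (Bressan et al., 2026).** Suppose $B$ induces a subgraph with independence number at most $a$. For every $\mathcal D$ and $\lambda\ge0$,

$$\mathcal D\{x\in B:\mathcal D(N[x]\cap B)\le\lambda\}\le2a\lambda .$$

Suppose first that $H$ is edgeless, and let $d=\|c-c'\|_S^2$. Separate the points outside $B_c\cup B_{c'}$, the points with neighborhood mass above $\lambda$, and the rest. This gives $\|G_Sc-G_Sc'\|_S^2\le d+d^2/\lambda^2+4\alpha_2\lambda$. So $\alpha_2<\infty$ implies $\beta>0$, and Theorem 4 reduces to the known criterion.

For $H=G$ we have $\beta(\varepsilon)\ge\varepsilon$. Lemma 13 below shows that $\alpha_1+\alpha_2<\infty$ is necessary even with exact labels, which gives the following.

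**Corollary 8 (Equal graphs).** In each of the four models, $(G,G,\mathcal C)$ is learnable if and only if $\alpha_1+\alpha_2<\infty$.

Recovering individual labels is far more restrictive.

**Corollary 9 (Undirected bags).** Let $G$ be edgeless, and let $H$ be undirected with $a=\alpha_2(H,\mathcal C)<\infty$. Learning from exact population labels is possible if and only if $\mathrm{VC}(\mathcal C)<\infty$ and there is no edge of $H$ on which $\mathcal C$ realizes both $(0,1)$ and $(1,0)$.

*Proof.* Here $\alpha_1=\mathrm{VC}(\mathcal C)$, which must be finite by Lemma 13. Under the uniform distribution on an edge as described, two opposite concepts both produce only the label $1/2$. So both conditions are necessary.

For sufficiency, let $c$ and $c'$ disagree on a set $Z$ with $S(Z)>\varepsilon$. For $x\in Z$, the sign of $c-c'$ is constant on $N_H[x]\cap Z$. Hence at each $x\in Z$ that occurs in $S$,

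$$|H_Sc(x)-H_Sc'(x)|=S(N_H[x]\cap Z)/S(N_H[x]).$$

This ratio is $1$ unless $N_H[x]$ is bichromatic for $c$ or $c'$, and the points where that happens have independence number at most $2a$. By Lemma 7, the ratio exceeds $\lambda=\varepsilon/(8a+8)$ on mass at least $\varepsilon/2$. Thus $\beta(\varepsilon)\ge\varepsilon\lambda^2/2$, and Theorem 4 applies. ∎

### 3.1 Special input graphs

Two examples with $G$ edgeless show what our reduction must rule out.

**Long paths.** Let $H$ have the edges $x+1\to x$ on $\mathbb N$, let $c(x)=x\bmod2$, and let $\mathcal C=\{c,1-c\}$. Under any distribution, the label of the smallest point of the support reveals the concept. Under the uniform distribution on $\{0,\dots,n\}$, however, all other population labels are $1/2$. So learning from population labels can be impossible even though no distribution hides the concept completely.

**Disjoint stars.** Take vertices $u_i,v_i,w_i$ for $i\in\mathbb N$, with edges $u_i\to v_i$ and $u_i\to w_i$. For $b\in\{0,1\}$, let $c_b$ label these vertices $b,0,1$ respectively. Jensen's inequality gives $\beta(\varepsilon)\ge\varepsilon^3$, so $\{c_0,c_1\}$ is robustly learnable from empirical labels.

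Now choose a random half $J$ of $2n$ indices. For $c_1$, let $\mathcal D$ be uniform on the points $u_i,v_i$ with $i\in J$ and $w_i$ with $i\notin J$. For $c_0$, exchange the roles of $v$ and $w$. In both cases the population labels of $u_i,v_i,w_i$ are $1/2,0,1$. The two samples have the same law unless an index repeats, and the probability of a repeat vanishes as $n\to\infty$. A learner would distinguish the cases by evaluating its predictor on fresh points, so none exists.

Thus two concepts can be confused by means of *different* distributions. In particular, the hypothesis on $\alpha_2(H,\mathcal C)$ in Theorem 4 cannot be dropped.

## 4 Main results

Sections 4.1 and 4.2 prove Theorem 4 and the sample complexity bounds. Section 4.3, which does not depend on them, treats undecidability.

### 4.1 Upper bound

> **Algorithm 1: Learning from averaged labels**
>
> **Input:** sample $S$, label vector $y$, parameters $\varepsilon,\delta$.
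>
> 1. Choose $\hat c\in\mathcal C$ minimizing $\|H_S\hat c-y\|_S$.
> 2. From the first half of $S$, ignoring its labels, build the list $\mathcal L$ of Lemma 12.
> 3. With $T$ the second half of $S$, **return** $h\in\mathcal L$ minimizing $\|h-G_S\hat c\|_T$.

Below, $\widetilde O$ hides factors polylogarithmic in the displayed parameters and $1/\delta$.

**Theorem 10.** Suppose $\alpha_1+\alpha_2<\infty$ and $\beta=\beta(\varepsilon/128)>0$. Run Algorithm 1 with parameters $\varepsilon/128$ and $\delta/4$. It achieves accuracy $\varepsilon$, confidence $1-\delta$ and tolerance $\beta/25$ from

$$\widetilde O\bigl((\alpha_1+1)/\varepsilon+\alpha_2/\varepsilon^2\bigr)$$

examples with empirical labels. With population labels, an additional $\widetilde O(\alpha_2(H,\mathcal C)/\beta^2)$ examples suffice.

The proof uses two lemmas, both proved in Appendix A.

**Lemma 11.** If $m\ge C\alpha_2\varepsilon^{-2}\log(2/(\varepsilon\delta))$ for a large enough constant $C$, then $\|G_Sc-G_{\mathcal D}c\|_S^2\le\varepsilon$ with probability at least $1-\delta$.

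**Lemma 12.** From $\widetilde O((\alpha_1+\alpha_2+1)/\varepsilon)$ unlabeled examples one can build a list $\mathcal L$ of predictors with $\ln|\mathcal L|=\widetilde O(\alpha_1+1+\alpha_2/\varepsilon)$. For each $c\in\mathcal C$, with probability at least $1-\delta$ some $h^*\in\mathcal L$ has $L(h^*)\le\varepsilon$.

*Proof of Theorem 10.* Put $\varepsilon'=\varepsilon/128$ and $g=G_{\mathcal D}c$. We use at most four events, each failing with probability at most $\delta/4$.

First, $\|y-H_Sc\|_S\le2\sqrt\beta/5$. For empirical labels this follows from the tolerance. For population labels, also apply Lemma 11 to $H$ with accuracy $\beta/25$. The choice of $\hat c$ then gives $\|H_S\hat c-H_Sc\|_S^2<\beta$, so $\|G_S\hat c-G_Sc\|_S^2\le\varepsilon'$.

By Lemma 11, $\|G_S\hat c-g\|_S\le2\sqrt{\varepsilon'}$. Since $|T|\ge m/2$, it follows that $\|G_S\hat c-g\|_T\le3\sqrt{\varepsilon'}$.

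Let $h^*$ be as in Lemma 12. The list is independent of $T$, and our sample size ensures $|T|\ge8\ln(8|\mathcal L|/\delta)/\varepsilon'$. Multiplicative Chernoff bounds therefore give

$$\|h^*-g\|_T^2\le2\varepsilon',\qquad L(f)\le\max\{\varepsilon',\,2\|f-g\|_T^2\}\quad\text{for all }f\in\mathcal L .$$

The output satisfies $\|h-g\|_T\le\|h^*-g\|_T+6\sqrt{\varepsilon'}\le8\sqrt{\varepsilon'}$. Hence $L(h)\le128\varepsilon'$. ∎

### 4.2 Lower bounds

Averaged labels can carry information about unsampled points, so lower bounds for individual labels do not transfer automatically.

**Lemma 13.** If $\alpha_1+\alpha_2=\infty$, then for every $H$ there is no learner in any of the four models.

*Proof.* For arbitrarily large $a$, we construct a set $I$ of size $n\ge a/(1+\log_2a)$ and pairs $(\mathcal D_s,c_s)$, indexed by $s\in\{0,1\}^I$, with three properties.

1. All $\mathcal D_s$ come from integer weights, of total at most $5a^2$, on one set of at most $2a$ points.
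2. Every $x\in I$ has mass at least $1/(5n)$.
3. The target at $x\in I$ depends only on $s_x$, and its two possible values differ by at least $1/4$.

If $\alpha_1=\infty$, take the uniform distribution on a shattered independent set of size $a$.

If $\alpha_2=\infty$, we use the binning argument of Bressan et al. (2026). Fix $c$ and a monochromatic independent set $A\subseteq B_c$ of size $a$. Choose an oppositely labeled out-neighbor of each point of $A$, and let $Z$ be the set of chosen points. There are an integer $d\le a$ and a set $I\subseteq A$ of the required size such that $d_x=|N_G[x]\cap Z|\in[d,2d]$ for all $x\in I$. Give weight $1$ to each point of $Z$ with an in-neighbor in $I$. Give $x\in I$ weight $d$ or $3d$ according to $s_x$. The total weight is at most $5dn$, and the two targets at $x$ differ by $\frac{d_x}{d_x+d}-\frac{d_x}{d_x+3d}\ge\frac14$.

Now draw $s$ uniformly and fix the learner's randomness. A predictor with loss at most $1/1280$ determines, by rounding, all but $n/4$ bits of $s$. By Hoeffding's inequality, a fixed predictor does so with probability at most $e^{-n/8}$. By property 1, there are at most $(2a(5a^2+m+1)^2)^m$ labeled samples of size $m$, and hence at most that many outputs. For fixed $m$, the success probability tends to $0$ as $a\to\infty$. ∎

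**Lemma 14.** If $\beta(\varepsilon)=0$ for some $\varepsilon>0$, there is no robust learner from either kind of labels.

*Proof.* Let $\eta$ be a learner's tolerance for the parameters $(\varepsilon/4,1/3)$. Choose a finitely supported $\mathcal D$ and concepts $c,c'$ with

$$\|H_{\mathcal D}c-H_{\mathcal D}c'\|_{\mathcal D}^2<\eta,\qquad\|G_{\mathcal D}c-G_{\mathcal D}c'\|_{\mathcal D}^2>\varepsilon .$$

As $m\to\infty$, the distribution of $S$ converges to $\mathcal D$. So with probability $1-o(1)$ the adversary may report the labels $H_{\mathcal D}c(x_i)$ under either concept. No predictor has loss at most $\varepsilon/4$ for both. The two success probabilities therefore sum to at most $1+o(1)<4/3$. ∎

Theorem 10 and Lemmas 13 and 14 prove Theorem 4. The term $\alpha_1/\varepsilon$ is already needed in ordinary PAC learning. The next result, proved in Appendix A, shows that the other term is needed too.

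**Proposition 15.** For every $a\ge1$ there is an undirected graph $G$ of independence number at most $a+1$ such that $(G,G,\{0,1\}^{\mathcal X})$ requires $m(\varepsilon,1/2)=\Omega(a/\varepsilon^2)$. This holds in all four models, for all $\varepsilon$ below an absolute constant.

With individual labels, $\widetilde O(a/\varepsilon)$ examples suffice on this graph (Bressan et al., 2026).

### 4.3 Undecidability

We reduce from the *infinite Post correspondence problem*. Its input is a finite alphabet $\Sigma$ and, for each $a\in\Sigma$, two nonempty words $\varphi(a),\psi(a)$ over $\{1,2\}$. These maps extend to words by concatenation. The input is *solvable* if $\varphi(w)=\psi(w)$ for some infinite word $w\in\Sigma^{\mathbb N}$. Solvability is undecidable (Ruohonen, 1985; see also Finkel, 2015).

**Theorem 16.** From $(\varphi,\psi)$ one can compute a moving-average instance with the following properties.

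1. If $(\varphi,\psi)$ is solvable, then under some distribution every population label equals $1/2$.
2. Otherwise there is a robust learner, from either kind of labels, that identifies the concept exactly.

Fix an integer $j_0\ge1$ such that

$$30\,(11|\Sigma|+1)\,0.9^{\,j_0}\le\tfrac12, \tag{1}$$

and put $\theta=2^{-j_0-1}$ and $\kappa=\theta^2$. For a nonnegative vector $\xi$, let $|\xi|$ be the sum of its entries. A number is *dyadic* if it is an integer divided by a power of two.

**Step 1: an automaton.**

**Lemma 17.** One can compute a set $Q$ of $11$ states, a probability vector $\pi_0$ on $Q$, column-stochastic matrices $P_a$, and vectors $r_a\in[0,2]^Q$ for $a\in\Sigma$, all dyadic, with the following properties. For every $w\in\Sigma^{\mathbb N}$, the linear form

$$V_w(\xi)=\sum_{t\ge0}\kappa^t\,r_{w_t}\cdot P_{w_{t-1}}\cdots P_{w_0}\,\xi$$

has all its coefficients in $[3/4,5/4]$. Moreover, $v^*=\max_wV_w(\pi_0)$ is at most $1$, with equality if and only if $(\varphi,\psi)$ is solvable.

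*Proof.* Let $B=8/\kappa\ge32$. For a finite or infinite word $e=e_1e_2\cdots$ over $\{1,2\}$, put $[e]=\sum_ie_iB^{-i}$. This map is injective. For a finite word $w$ over $\Sigma$, define

$$d=[\varphi(w)]-[\psi(w)],\quad u=B^{-|\varphi(w)|},\quad v=B^{-|\psi(w)|},\quad z(w)=(du,\ dv,\ u^2,\ uv,\ v^2).$$

Appending a letter $a$ replaces $d$ by $d+[\varphi(a)]u-[\psi(a)]v$, and multiplies $u$ and $v$ by factors at most $1/B$. Hence

$$z(wa)=M_az(w),\qquad d(wa)^2-d(w)^2=\ell_a\cdot z(w),$$

where $M_a$ and $\ell_a$ have dyadic entries of absolute value at most $1/B$ and $6/B$ respectively.

Let $Q=\{0,\pm1,\dots,\pm5\}$ and $(\Pi\xi)_i=\xi_i-\xi_{-i}$ for $1\le i\le5$. Under $P_a$, state $\pm i$ moves to state $\pm\operatorname{sign}(M_a(j,i))\,j$ with probability $|M_a(j,i)|/\kappa\le1/8$, for each $j$. The remaining probability goes to state $0$, which is absorbing. Then $\kappa\Pi P_a=M_a\Pi$.

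Define $r_a$ by $r_a\cdot\xi=(1-\kappa)(|\xi|-\ell_a\cdot\Pi\xi)$. The coefficients of $V_w$ are then within $6/B<1/4$ of $1$. Let $\pi_0$ be uniform on $\{0,3,4,5\}$, so that $4\Pi\pi_0$ is the vector $z$ of the empty word. The sum telescopes to

$$V_w(\pi_0)=1-\frac{1-\kappa}{4}\bigl([\varphi(w)]-[\psi(w)]\bigr)^2. \tag{2}$$

The maximum is attained because $V_w(\pi_0)$ is continuous on the compact space $\Sigma^{\mathbb N}$. ∎

**Step 2: the graph.** Given $H$ and $c$, split the out-neighbors of a vertex $v$ into its *feeders* $F(v)$, which have the opposite label, and its *rivals* $R(v)$, which have the same label. A weighting $p\ge0$ is *balanced at* $v$ if

$$p(v)=0\qquad\text{or}\qquad p(v)+p(R(v))=p(F(v)).$$

A distribution is balanced at every vertex exactly when all population labels on its support are $1/2$. Any equation can be evaded by giving its vertex weight zero. We therefore build a feedback loop in which dropping vertices cannot increase the weight that comes back.

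A *halver* with input vertex $u$ consists of three new vertices $s,s',s''$ with

$$F(s)=\{u\},\qquad R(s)=\{s''\},\qquad F(s')=\{s\},\qquad F(s'')=\{s'\},$$

and no other out-edges. Thus $s'$ has the label of $u$, while $s$ and $s''$ have the opposite label. Its *output* is $s''$. In a balanced weighting with $p(s'')>0$, all three vertices have weight $p(u)/2$. So $p(s'')\le p(u)/2$ in every balanced weighting.

The main vertices of the graph, called *nodes*, all have label $1$. For odd $j$, a *wire of length $j$* from node $u$ to node $v$ is a chain of $j$ halvers. The first has input $u$, and each later one has the previous output as its input. The last output has label $0$, and we make it a feeder of $v$.

To install a dyadic *coefficient* $W(v,u)\ge0$, write it as a finite sum of terms $2^{-j}$ with $j$ odd, and add one wire from $u$ to $v$ for each term. When $W(v,u)<2$, we use the base-4 expansion of $W(v,u)/2$, so that each length occurs at most three times.

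The nodes are a root $o$ and, at each level $t\ge0$, a node $Y_t$ and nodes $X_{t,a,q}$ for $a\in\Sigma$ and $q\in Q$. The coefficients are

$$\begin{aligned}
W(X_{0,a,q},\,o)&=\pi_0(q), & W(X_{t+1,a,q},\,X_{t,b,q'})&=\theta P_b(q,q'),\\
W(Y_t,\,X_{t,a,q})&=\theta\,r_a(q), & W(Y_t,\,Y_{t+1})&=\theta,\qquad W(o,Y_0)=1/\theta .
\end{aligned}$$

The rivals of $X_{t,a,q}$ are all the nodes $X_{t,b,q'}$ with $b\ne a$. There are no other edges. The $X$-nodes run the automaton, and the $Y$-nodes carry its reward back to the root.

Let *block* $t$ consist of the nodes at level $t$ and the wires entering them. The blocks with $t\ge1$ are copies of one finite pattern, and their edges reach only the same or adjacent blocks. List the root and the wires entering it first, and then the blocks in order. This gives a moving-average instance.

**Step 3: balanced weightings.** A weighting might use different letters in different states. The rivals ensure that this gains nothing.

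**Lemma 18.** Let $\Phi$ be a maximum of linear forms on $\mathbb R^Q$ with coefficients in $[3/4,5/4]$. Suppose that nonnegative vectors $f$ and $(\xi_a)$ satisfy

$$\xi_a(q)>0\ \Longrightarrow\ \xi_a(q)+\sum_{b\ne a}|\xi_b|\le f(q).$$

Then $\sum_a\Phi(\xi_a)\le\Phi(f)$.

*Proof.* Let $\mathbf 1_q$ denote a coordinate vector. Suppose some $\xi_a$ is positive at two states $q\ne q'$, and put $\mu=\sum_{b\ne a}|\xi_b|$. Then $f\ge\xi_a+\mu(\mathbf 1_q+\mathbf 1_{q'})$, so $\Phi(f)\ge\Phi(\xi_a)+\frac32\mu$. Since $\sum_{b\ne a}\Phi(\xi_b)\le\frac54\mu$, the claim follows.

Otherwise each nonzero $\xi_a$ is supported on a single state $q_a$, and $f(q_a)\ge\mu:=\sum_b|\xi_b|$. If all these states equal $q$, then $\sum_a\Phi(\xi_a)=\Phi(\mu\mathbf 1_q)\le\Phi(f)$. If two of them differ, then $\Phi(f)\ge\frac32\mu\ge\sum_a\Phi(\xi_a)$. ∎

**Lemma 19.** If $v^*=1$, there is a balanced distribution. If $v^*<1$, the only summable balanced weighting is zero.

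*Proof.* Let $w$ attain $v^*$, and put $\pi_t=P_{w_{t-1}}\cdots P_{w_0}\pi_0$. Define

$$p(o)=1,\qquad p(X_{t,w_t,q})=\theta^t\pi_t(q),\qquad p(Y_t)=\theta^{t+1}V_{w_tw_{t+1}\cdots}(\pi_t)\le\theta^t, \tag{3}$$

and give the other nodes weight zero. In each wire leaving a node $u$, give the three vertices of the $i$-th halver weight $2^{-i}p(u)$. This weighting is summable. By the identity

$$V_{aw'}(\xi)=r_a\cdot\xi+\kappa V_{w'}(P_a\xi), \tag{4}$$

it is balanced at every vertex except possibly $o$. The feeders of $o$ have total weight $v^*$. Normalizing proves the first claim.

Now let $p$ be any summable balanced weighting. By the property of halvers, each node $v$ of positive weight satisfies

$$p(v)+p(R(v))\le\sum_uW(v,u)\,p(u). \tag{5}$$

Let $\Phi=\max_wV_w$ and $\xi_{t,a}=(p(X_{t,a,q}))_{q\in Q}$, and put

$$f_0=p(o)\pi_0,\qquad f_{t+1}=\theta\sum_aP_a\xi_{t,a},\qquad g_t=\sum_ar_a\cdot\xi_{t,a}.$$

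By (5), Lemma 18 applies to $f_t$ and $(\xi_{t,a})_a$. Together with (4) and the subadditivity of $\Phi$, it gives

$$\Phi(f_t)\ \ge\ \sum_a\Phi(\xi_{t,a})\ \ge\ g_t+\kappa\sum_a\Phi(P_a\xi_{t,a})\ \ge\ g_t+\theta\,\Phi(f_{t+1}). \tag{6}$$

Inequality (5) also gives $p(Y_t)\le\theta g_t+\theta p(Y_{t+1})$. Since $p$ is bounded, iterating both inequalities yields

$$p(o)\le p(Y_0)/\theta\le\sum_{t\ge0}\theta^tg_t\le\Phi(f_0)=v^*p(o).$$

If $v^*<1$, then $p(o)=0$. By (5) and the same iteration, all $X$-nodes and then all $Y$-nodes have weight zero. A vertex of positive weight needs a feeder of positive weight, so the wires have weight zero as well. ∎

**Step 4: separating the concepts.** By Section 3.1, the absence of a balanced distribution does not yet give a learner. We must exclude mass escaping to infinity, and we must allow the two concepts to use different distributions. Define the *excess*

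$$\Delta_p(v)=2p(v)\,\frac{p(F(v))-p(v)-p(R(v))}{p(N_H[v])},$$

with $\Delta_p(v)=0$ if $p(v)=0$, and put $\Delta_p(A)=\sum_{v\in A}\Delta_p(v)$. A weighting is balanced exactly when $\Delta_p\equiv0$.

The excess can be estimated from the labels, up to a sign that depends on the concept. Let $\tau(x,y)=2(2c(x)-1)(1-2y)$. For a distribution $p$ and the population label $y$ of $x\sim p$,

$$\mathbb E\bigl[\tau(x,y)\,\mathbb I\{x\in A\}\bigr]=\begin{cases}\Delta_p(A)&\text{if the concept is }c,\\-\Delta_p(A)&\text{if the concept is }1-c.\end{cases} \tag{7}$$

The next inequalities hold for *all* weightings, balanced or not.

**Lemma 20.** For every $p\ge0$, every vertex $v$, and every halver $(s,s',s'')$ with input $u$,

$$p(v)+\Delta_p(v)\le p(F(v)), \tag{8}$$

$$p(s'')+\Delta_p(\{s,s',s''\})\le0.9\,p(u). \tag{9}$$

*Proof.* Put $\omega=p(F(v))$ and $\rho=p(v)+p(R(v))$. If $p(v)>0$, then

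$$p(v)+\Delta_p(v)=p(v)\,\frac{3\omega-\rho}{\omega+\rho}=\frac{p(v)}{\rho}\Bigl(\omega-\frac{(\omega-\rho)^2}{\omega+\rho}\Bigr). \tag{10}$$

This proves (8), which is trivial when $p(v)=0$.

For a vertex without rivals, (10) gives $p(v)+\Delta_p(v)\le\omega-(\sqrt\omega-\sqrt{p(v)})^2$, and this also holds when $p(v)=0$. Apply it to $s'$ and to $s''$, add, and use $x^2+y^2\ge(x+y)^2/2$. With $A=p(s)$ and $A''=p(s'')$, the left side of (9) is then at most

$$A+\Delta_p(s)-\tfrac12\bigl(\sqrt A-\sqrt{A''}\bigr)^2 .$$

If $A=0$, this is nonpositive. If $A>0$ and $A''\ge A/9$, then (10) gives $A+\Delta_p(s)\le p(u)A/(A+A'')\le0.9\,p(u)$.

In the remaining case $A''<A/9$, so the subtracted term is at least $2A/9$. Put $r=p(u)/(A+A'')$. Since $\frac4{1+r}+0.9(1+r)\ge2\sqrt{3.6}>3.79$, we get

$$A+\Delta_p(s)=A\Bigl(3-\frac4{1+r}\Bigr)\le A(0.9r+0.11)\le0.9\,p(u)+0.11A .$$

As $0.11<2/9$, this proves (9). ∎

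**Lemma 21.** If $v^*<1$, there are a finite family $\mathcal A$ of subsets of $\mathbb N$ and a number $\gamma>0$ with the following property. For any two distributions $p,p'$, some $A\in\mathcal A$ satisfies

$$|p(A)-p'(A)|\ge\gamma\qquad\text{or}\qquad|\Delta_p(A)+\Delta_{p'}(A)|\ge\gamma .$$

*Proof.* Call the set of copies of one vertex in the blocks $t\ge2$ a *type*. There are finitely many types, and they cover all but finitely many vertices.

Suppose the lemma fails. Then there are distributions $p_n,p'_n$ such that, for every singleton and every type $A$,

$$p_n(A)-p'_n(A)\to0,\qquad\Delta_{p_n}(A)+\Delta_{p'_n}(A)\to0 . \tag{11}$$

After passing to a subsequence, $p_n$ and $p'_n$ converge pointwise to a common summable weighting $p$. We may also assume that $p_n(A)$ and $p'_n(A)$ converge to a common limit $\mu(A)$ for each type $A$.

The map $p\mapsto\Delta_p(v)$ is continuous, because $N_H[v]$ is finite and $|\Delta_p(v)|\le2p(v)$. So (11) gives $\Delta_p\equiv0$, and Lemma 19 gives $p=0$. Every finite set therefore has vanishing mass and excess, and $\sum_A\mu(A)=1$, where the sum is over types.

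Now sum (8) or (9) over all copies of a vertex or halver in the blocks $t\ge2$. Do this for both $p_n$ and $p'_n$, add the results, and let $n\to\infty$. The excess terms cancel by (11), and the finitely many boundary terms vanish. Writing $\mu(v)$ for the value of $\mu$ on the type of $v$, we obtain

$$\mu(v)\le\sum_{u\in F(v)}\mu(u),\qquad\mu(s'')\le0.9\,\mu(u)\quad\text{for a halver with input }u. \tag{12}$$

Each node in these blocks has at most $11|\Sigma|+1$ nonzero incoming coefficients, and each is at most $2\theta=2^{-j_0}$. The wires of one coefficient thus have lengths at least $j_0$, with each length used at most three times. Let $\mu^*$ be the largest value of $\mu$ on a type of nodes. By (12) and (1),

$$\mu^*\le(11|\Sigma|+1)\cdot3\sum_{j\ge j_0}0.9^{\,j}\,\mu^*\le\tfrac12\mu^* .$$

So $\mu^*=0$. Each wire vertex has a single feeder, and following feeders leads back to a node. By (12), $\mu$ vanishes on every type. This contradicts $\sum_A\mu(A)=1$. ∎

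*Proof of Theorem 16.* The first claim follows from Lemmas 17 and 19. For the second, take $\mathcal A$ and $\gamma$ from Lemma 21. The two sets

$$K_\pm=\bigl\{(p(A),\pm\Delta_p(A))_{A\in\mathcal A}:\ p\text{ a distribution}\bigr\}$$

are at $\ell_\infty$-distance at least $\gamma$. The learner computes the sample means of $\mathbb I\{x\in A\}$ and $\tau(x,y)\mathbb I\{x\in A\}$ for all $A\in\mathcal A$. It returns $c$ if this vector is at distance less than $\gamma/2$ from $K_+$, and $1-c$ otherwise.

With empirical labels, the vector lies in the correct set, by (7) with $p=S$. With population labels, Hoeffding's inequality puts it within $\gamma/5$ of the correct set with probability $1-\delta$, using $O(\gamma^{-2}\log(2|\mathcal A|/\delta))$ examples. A perturbation of mean square at most $(\gamma/20)^2$ moves the vector by at most a further $\gamma/5$. The learner therefore returns the true concept. ∎

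*Proof of Theorem 5.* (a) If $(\varphi,\psi)$ is unsolvable, Theorem 16 gives a learner in all three models. If it is solvable, take the balanced distribution. Both concepts produce the same population labels, and no predictor has loss at most $1/5$ for both. So there is no learner from population labels.

Under this distribution, the law of large numbers gives $H_Sc(x)\to1/2$ at each of the countably many points of the support, and hence $\|H_Sc-1/2\|_S\to0$ almost surely. With probability tending to $1$, the adversary may then replace every empirical label by $1/2$ under either concept. So there is no robust learner from empirical labels.

(b) Let $\zeta=1-v^*$ and fix $t$. Start from the weights (3), add $\zeta\theta^{1-i}$ to $p(Y_i)$ for each $i\le t$, and fill the wires as before. Now $p(Y_0)=\theta$, and the weighting is balanced at every vertex except possibly $Y_t$.

If $\zeta\le\theta^{2t}$, then $Y_t$ has probability at most $2\theta^t$ after normalization. A sample that misses $Y_t$ is labeled identically by both concepts. So when $2m\theta^t<1/3$, the success probabilities under the two concepts sum to less than $4/3$, and $m$ examples do not suffice.

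Suppose we could compute a bound $m$ as in (b). Choose $t$ with $2m\theta^t<1/3$. An unsolvable input would then have $\zeta>\theta^{2t}$, whereas a solvable one has $\zeta=0$. Truncating the series $V_w$ computes $\zeta$ to any accuracy, so solvability would be decidable.

Part (c) is proved in Appendix B. ∎

*Proof of Corollary 6.* Moving-average instances are regular. On a regular instance, $\phi(I)$ translates effectively into an MSO formula over $(\mathbb N,<)$. By Büchi (1962), one can compute an automaton accepting exactly the indicator sequences of the sets that satisfy it.

The parameter is infinite if and only if this automaton has a reachable cycle that reads a $1$ and from which some sequence with finitely many ones is accepted. This is decidable. So is the MSO sentence "$\pi\le k$". A characterization of the stated form would thus decide learnability, contrary to Theorem 5. ∎

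## 5 Discussion

Theorem 4 separates two requirements. The averaged labels must determine the targets on the sample, and those targets must generalize. The parameters $\alpha_1$ and $\alpha_2$ govern the second requirement for every input graph. All the undecidability lies in the first: our instances have $\alpha_1=1$ and $\alpha_2=0$, so it is the positivity of $\beta$ that cannot be decided.

The characterization has two limits. It concerns robust learners, and for exact labels we give equivalences only in Corollaries 8 and 9. For population labels it also assumes $\alpha_2(H,\mathcal C)<\infty$. Theorem 5 rules out a decidable criterion in all four models, but an analytic criterion for the remaining cases would still be useful.

Our construction uses directed edges and an infinite connected component. We do not know whether learnability from population labels is decidable for undirected moving-average instances, or for infinitely many disjoint copies of one finite graph.

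## Appendix A Missing proofs

*Proof of Lemma 11.* Outside $B_c$ both averages equal $c(x)$, so we may assume $\alpha_2\ge1$. Put $\lambda=\varepsilon/(16\alpha_2)$. By Lemma 7, the points of $B_c$ with neighborhood mass at most $\lambda$ have total mass at most $\varepsilon/8$. By a Chernoff bound, they form at most an $\varepsilon/4$ fraction of $S$ with probability $1-\delta/2$.

Condition on a sample point $x_i$ with neighborhood mass above $\lambda$. The number $M$ of other sample points in its neighborhood is at least $(m-1)\lambda/2$, except with probability $e^{-(m-1)\lambda/8}$. Given $M$, their mean label is within $\sqrt\varepsilon/2$ of $G_{\mathcal D}c(x_i)$, except with probability $2e^{-M\varepsilon/2}$. Including $x_i$ changes this mean by at most $1/M$.

For large $C$, the squared error at $x_i$ therefore exceeds $\varepsilon/2$ with probability at most $\varepsilon\delta/8$. By Markov's inequality, with probability $1-\delta/2$ this happens at no more than an $\varepsilon/4$ fraction of the indices. The total error is at most $\varepsilon/4+\varepsilon/4+\varepsilon/2$. ∎

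*Proof of Lemma 12.* Let $\tilde c$ be the partial concept that equals $c$ outside $B_c$ and is undefined on $B_c$. If $x'$ is an out-neighbor of $x$, no $\tilde c$ gives them different labels. So a set shattered by $\{\tilde c:c\in\mathcal C\}$ is independent, and this partial class has VC dimension at most $\alpha_1$.

Alon et al. (2021) show that such a class has a sample compression scheme of size $k=\widetilde O((\alpha_1+1)\log n_1)$ for samples of size at most $n_1$. That is, a classifier consistent with any realizable sample can be reconstructed from at most $k$ of its labeled examples and at most $k$ bits.

Draw $n_1$ unlabeled points. Let $\mathcal F$ contain the reconstructions from all choices of at most $k$ indices, labels for those indices, and at most $k$ bits. There are at most $K=(2n_1+1)^k2^{k+1}$ choices. One of them agrees with $c$ on all sampled points outside $B_c$. A fixed choice depends on at most $k$ points. So the probability that it has this agreement while erring on mass above $\varepsilon/2$ outside $B_c$ is at most $e^{-(n_1-k)\varepsilon/2}$. For $n_1=\widetilde O((\alpha_1+1)/\varepsilon)$, a union bound shows that, with probability $1-\delta/2$, some $f^*\in\mathcal F$ errs on mass at most $\varepsilon/2$ outside $B_c$. If $\alpha_2=0$, take $\mathcal L=\mathcal F$.

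Otherwise draw $\lceil\log_2(2/\delta)\rceil$ further samples, each of size $n_2=\lceil C\alpha_2\log(2/\varepsilon)/\varepsilon\rceil$. For each such sample $U$, each labeling of $U$, and each $f\in\mathcal F$, put the following predictor in $\mathcal L$. At $x$, it returns the mean label of $U\cap N_G[x]$, or $f(x)$ if this intersection is empty. The list has the stated size.

Consider $f^*$ together with the true labeling of $U$. The loss contributed outside $B_c$ is at most $\varepsilon/2$. For $x\in B_c$, let $M=|U\cap N_G[x]|$, and charge loss $1$ when $M=0$. The expected charge at $x$ is at most

$$\mathbb E\,\frac1{M+1}\le\min\Bigl\{1,\frac1{n_2\,\mathcal D(N_G[x])}\Bigr\}.$$

Put $q=2\alpha_2/n_2$. By Lemma 7, the integral of this bound over $B_c$ is at most $\int_0^1\min\{1,q/t\}\,dt=q\ln(e/q)$, which is at most $\varepsilon/4$ for large $C$. By Markov's inequality, each $U$ has total charge at most $\varepsilon/2$ with probability at least $1/2$. So some $U$ does with probability $1-\delta/2$. ∎

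*Proof of Proposition 15.* Take vertices $b_{ij},z_{ij},z'_{ij}$ for $1\le i\le a$ and $j\ge1$. For each $i$, the vertices $b_{ij}$ form a clique. All the vertices $z_{ij},z'_{ij}$ form one more clique $Z$, and $b_{ij}$ is adjacent to $z_{ij}$. The independence number is at most $a+1$.

Let $k=\lfloor1/(384\varepsilon)\rfloor$. For $j\le k$, give $b_{ij}$ weight $1$, and give $z_{ij}$ and $z'_{ij}$ weight $k$ each. The total weight is $N=ak(2k+1)$. Draw uniform bits $s_{ij}$, and label $b_{ij},z_{ij},z'_{ij}$ by $0,\ s_{ij},\ 1-s_{ij}$. The target at $b_{ij}$ is $s_{ij}/2$.

Suppose $m\le N/16$. By Markov's inequality, with probability at least $7/8$ the number $n$ of unsampled vertices $b_{ij}$ with $j\le k$ is at least $ak/2$. Fix such a sample, the bits of the sampled $b_{ij}$, and the learner's randomness. The labels of the sampled $b_{ij}$ are now determined. The population labels on $Z$ do not depend on the bits, and the empirical labels on $Z$ depend on them only through the number of positive sample points. So the learner has at most $m+1$ possible outputs.

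An output with loss at most $\varepsilon$ determines, by rounding, all but $16N\varepsilon\le ak/8\le n/4$ of the $n$ remaining bits. By Hoeffding's inequality, the success probability is at most $1/8+(m+1)e^{-ak/16}$. This is below $1/2$ once $k$ exceeds an absolute constant. Hence $m(\varepsilon,1/2)>N/16=\Omega(a/\varepsilon^2)$. ∎

## Appendix B Exact empirical labels

*Proof of Theorem 5(c).* We reduce from the ordinary Post correspondence problem, which asks whether $\varphi(w)=\psi(w)$ for some nonempty finite word $w$. This problem is undecidable (Post, 1946).

Add to the construction of Section 4.3 a stop letter $\#$, with $P_\#=0$ and $r_\#\equiv1$. Its nodes $X_{t,\#,q}$ exist only for $t\ge1$. For a finite word $w$ over $\Sigma$, the form $V_{w\#}$ is a finite sum with coefficients in $[3/4,5/4]$. Its value at $\pi_0$ is again the right side of (2).

Add also the following vertices for each $t\ge1$:

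- a node $U_t$ with $W(U_t,U_{t-1})=1/2$, where $U_0=o$;
- a vertex $Z_t$ of label $0$ whose only out-neighbor is $U_t$;
- a *leaf* of label $1$ whose out-neighbors are $Z_1,Z_2,\dots$.

The resulting instance is regular.

Suppose there is no solution, and let $p$ be a finitely supported balanced weighting. Choose $T\ge1$ so that $p$ vanishes at all levels $t\ge T$. For $t\le T$, let $\Phi_t$ be the maximum of $V_{w\#}$ over $|w|\le T-t$, with $w$ required to be nonempty when $t=0$. For $t<T$ and each letter $a$ available at level $t$,

$$\Phi_t(\xi)\ge r_a\cdot\xi+\kappa\Phi_{t+1}(P_a\xi).$$

Thus (6) holds with $\Phi_t$ and $\Phi_{t+1}$ in place of $\Phi$, and it gives $p(o)\le\Phi_0(\pi_0)\,p(o)$. Now $\Phi_0(\pi_0)$ is a maximum of finitely many numbers below $1$, so $p(o)=0$. As in Lemma 19, $p$ vanishes everywhere, including on the new vertices. Every nonempty sample therefore has an empirical label different from $1/2$, and this label identifies the concept.

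Suppose instead that $w$ is a solution. The weights (3) for the word $w\#$, with zeros at later levels, are balanced, dyadic and finitely supported. Multiply them by $2^T$, with $T\ge1$ large enough to make them integers. Give $U_t$ and the halver feeding it weight $2^{T-t}$ for $1\le t\le T$, and give $Z_T$ weight $1$. We obtain a balanced multiset $S_0$, which stays balanced when any distinct leaves are added to it.

For $m>|S_0|$, let $\mathcal D$ give each vertex its multiplicity in $S_0$ divided by $m$, and spread the remaining mass uniformly over $m^2$ leaves. As $m\to\infty$, the sample counts on the support of $S_0$ converge to independent Poisson variables. Given these counts, the sampled leaves are distinct with probability at least $1/2$. So for some $\delta_0>0$ and all large $m$, the sample consists of $S_0$ and distinct leaves with probability at least $\delta_0$.

On this event, all empirical labels equal $1/2$ under both concepts. For one of the two concepts, the learner therefore has loss above $1/5$ with probability at least $\delta_0/2$. Hence no learner exists. ∎
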